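# Constrained Assortment Optimization under the Cross-Nested Logit Model: A Short Proof by Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le and Mai (2023) approximate the constrained assortment problem under the cross-nested logit model by a linear-fractional program with performance guarantee $\frac{1-\epsilon}{1+\epsilon}$. They also show that their discretization uses the fewest possible pieces, and they bound that number. We give a short, self-contained proof of this result. Whether an interval meets the required accuracy depends only on the ratio of its endpoints. The discretization is therefore a geometric progression, its optimality follows from a telescoping product, and its size has an exact formula. We also shorten the accompanying NP-hardness proof. As by-products, the guarantee improves to $(1+\epsilon)^{-2}$, and the bound $O(1/\epsilon)$ on the number of pieces improves to the exact order $1/\sqrt{\epsilon}$.

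**Key words:** assortment optimization, cross-nested logit, piecewise-linear approximation, scale invariance.

## 1. Introduction

A retailer who chooses which products to display must account for the way customers substitute one product for another. The cross-nested logit (CNL) model describes this substitution through overlapping groups of products, called nests. Its expected revenue is a ratio of sums containing two powers, $W^{\sigma-1}$ and $W^{\sigma}$, of the total weight $W$ of each nest.

Le and Mai (2023), henceforth LM, replace both powers by piecewise-linear interpolants with relative error at most $\epsilon$. They choose the breakpoints from left to right, making each piece as long as possible. Their main result has three parts:

- The resulting linear-fractional program yields a $\frac{1-\epsilon}{1+\epsilon}$-optimal assortment under arbitrary linear constraints (their Theorem 2).
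- No partition with the same accuracy has fewer pieces (their Theorem 3).
- The construction terminates, with explicit lower and upper bounds on the number of pieces (their Theorem 4).

We prove all three parts, together with the NP-hardness result that motivates them (their Theorem 1). Our Theorems 1–4 correspond to theirs in the arXiv version, and no lemma of LM is used.

### 1.1. Our Contributions

**One scaling lemma.** Most of the work in LM lies in constructing and counting the pieces. That analysis uses four lemmas and two propositions. It proves optimality by an inductive comparison of two breakpoint sequences. It bounds the size by building a separate partition for each power and merging the two. We replace this analysis with Lemma 1: an interval $[c,u]$ is accurate enough exactly when $u/c\le\rho$, for a constant $\rho$. The passage from accurate pieces to the revenue guarantee is already short, and we keep LM's argument for it.

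**A shorter reduction.** NP-hardness follows from one identity, on instances with two disjoint nests.

**Sharper bounds.** The main proof gives a smaller upper bound than LM's, over a wider range of $\epsilon$. A separate proposition, which the main proof does not need, shows that one of the two accuracy conditions is redundant and determines the number of pieces asymptotically.

### 1.2. Literature Review

The closest precedent for our argument is Magnanti and Stratila (2012, Lemma 3). They observe that a tangent to $\sqrt t$ meets a given relative accuracy on an interval whose endpoint ratio does not depend on its position. From this they count the tangents needed, obtaining the order $1/\sqrt\epsilon$. We apply the same idea to the chords of two powers simultaneously. Ngueveu (2019) and Codsi et al. (2025) study approximation with the fewest pieces for general univariate functions.

The extreme ratio between a power and its chord is also classical. It is known as the generalized Kantorovich constant (Fan 1966), and it depends monotonically on the endpoint ratio alone (see Moradi et al. 2021, Proposition 3.1). We prove the little we need directly and never use its closed form.

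For the CNL model, the journal version of LM (Le and Mai 2024) adds an inapproximability result, which we do not treat. Pham and Mai (2026) solve the problem exactly by branch-and-cut, a different route from a discretization fixed in advance. Davis et al. (2014) had already proved NP-hardness for disjoint nests with within-nest no-purchase options. Our reduction is a streamlined form of the partition reductions of Davis et al. and LM.

### 1.3. Organization

Section 2 states the problem and proves hardness. Section 3 proves the main result. Section 4 covers the mixed-integer reformulation and the extensions, and Section 5 concludes. The appendices contain only supplementary material.

**Notation:** Vectors and matrices are in boldface, and $[m]=\{1,\dots,m\}$.

## 2. Assortment Optimization under the CNL Model

Product $i\in[m]$ has revenue $r_i\ge0$ and weight $v_i\ge0$. Its membership in nest $n\in[N]$ is $\alpha_{in}\ge0$, with $\sum_n\alpha_{in}=1$. Nest $n$ has no-purchase weight $v_{0n}\ge 0$ and dissimilarity parameter $\sigma_n\in[0,1]$. The feasible assortments form a nonempty set $\mathcal X=\{\mathbf x\in\{0,1\}^m:\mathbf A\mathbf x\le\mathbf b\}$. Put

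$$W_n=v_{0n}+\sum_i\alpha_{in}v_ix_i,\qquad R_n=\sum_i\alpha_{in}r_iv_ix_i .$$

The problem is

$$\max_{\mathbf x\in\mathcal X}\ F(\mathbf x)=\frac{\sum_nR_nW_n^{\sigma_n-1}}{\sum_nW_n^{\sigma_n}}.\tag{Assort}$$

Let $L_n$ and $U_n$ be the minimum and maximum of $W_n$ over $\mathcal X$. We assume $L_n>0$. This is implicit in LM, whose relative errors and bounds are otherwise undefined.

**Theorem 1.** *Problem (Assort) is NP-hard, even with no constraints and two nests.*

*Proof.* Given positive integers $a_1,\dots,a_m$ with sum $S$, it is NP-complete to decide whether some subset has sum $S/2$ (Karp 1972). Take two nests with $\sigma_n=v_{0n}=\frac12$. Nest 1 contains the products $i\in[m]$, with $v_i=a_i/S$ and $r_i=2$. Nest 2 contains only one further product, with weight $\frac12$ and revenue $10$.

If that product is not offered, then $R_n\le2W_n$ for both nests, so $F\le2$. If it is offered, then $W_2=1$ and $R_2=5$. Writing $w=\sqrt{W_1}$, we have $R_1=2w^2-1$ and

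$$F=\frac{2w-1/w+5}{w+1}=3-\frac{(w-1)^2}{w(w+1)}.$$

Thus $\max F\ge3$ if and only if some assortment has $W_1=1$, that is, $\sum_{i\in[m]} a_ix_i=S/2$. ∎

## 3. Discretization and Approximation

We first recall why accurate pieces give the performance guarantee. We then construct the pieces and count them.

### 3.1. Approximation Approach

Let $f_n(t)=t^{\sigma_n-1}$ and $g_n(t)=t^{\sigma_n}$. On an interval $[c,u]\subset(0,\infty)$, let $\hat f_n$ and $\hat g_n$ be their chords, that is, the affine functions agreeing with them at $c$ and $u$. Since $f_n$ is convex and $g_n$ is concave, $\hat f_n\ge f_n$ and $\hat g_n\le g_n$ on the interval. Given $\epsilon>0$, call $[c,u]$ *admissible* for nest $n$ if

$$\hat f_n\le(1+\epsilon)f_n\quad\text{and}\quad\hat g_n\ge(1-\epsilon)g_n\qquad\text{on }[c,u].\tag{1}$$

A partition $L_n=c^n_1<\dots<c^n_{K_n+1}=U_n$ is admissible if each of its $K_n$ pieces is. This is the condition that LM use, in the proofs of their Theorems 3 and 4, as the meaning of achieving the performance guarantee.

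Given a partition for each nest, join the chords into piecewise-linear functions and set

$$\hat F(\mathbf x)=\frac{\sum_nR_n\hat f_n(W_n)}{\sum_n\hat g_n(W_n)} .$$

Let $\Delta_{nk}$, $\Delta^f_{nk}$ and $\Delta^g_{nk}$ be the increments of $t$, $f_n$ and $g_n$ across piece $k\in[K_n]$. The program of LM combines the incremental model of Markowitz and Manne (1957) with the linearization of Glover (1975):

$$
\begin{aligned}
\max\quad&\frac{\sum_{n,i}\alpha_{in}r_iv_i\big(f_n(L_n)x_i+\sum_k\Delta^f_{nk}s_{ink}\big)}{\sum_n\big(g_n(L_n)+\sum_k\Delta^g_{nk}z_{nk}\big)}\\
\text{subject to}\quad&W_n=L_n+\textstyle\sum_k\Delta_{nk}z_{nk},\\
&z_{n,k+1}\le y_{nk}\le z_{nk}\qquad(k<K_n),\\
&x_i+z_{nk}-1\le s_{ink}\le\min\{x_i,z_{nk}\},\\
&\mathbf x\in\mathcal X,\quad y_{nk}\in\{0,1\},\quad z_{nk},s_{ink}\in[0,1].
\end{aligned}\tag{LFP}
$$

Here the ranges of $k$ are set so that $K_n$ always counts pieces, and the implied constraints $y_{n,k+1}\le y_{nk}$ are omitted.

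**Theorem 2.** *Let $0<\epsilon<1$ and let all the partitions be admissible. If $\mathbf x^*$ is optimal for (Assort) and $\hat{\mathbf x}$ is optimal for (LFP), then*

$$F(\mathbf x^*)\le\hat F(\hat{\mathbf x})\le\frac{1+\epsilon}{1-\epsilon}F(\mathbf x^*)\qquad\text{and}\qquad\frac{1-\epsilon}{1+\epsilon}F(\mathbf x^*)\le F(\hat{\mathbf x})\le F(\mathbf x^*).$$

*Proof.* Fix $\mathbf x\in\mathcal X$. Binary values $y_{nk}$ satisfying the second constraint exist exactly when $(z_{nk})_k$ has the form $(1,\dots,1,\theta,0,\dots,0)$ with $\theta\in[0,1]$. Exactly one such vector satisfies the first constraint, and it records the piece containing $W_n$ and the position of $W_n$ within it. The third constraint says that $s_{ink}=x_iz_{nk}$. The objective therefore equals $\hat F(\mathbf x)$.

Put $\kappa=\frac{1+\epsilon}{1-\epsilon}$. Comparing the sums term by term gives $F\le\hat F\le\kappa F$ on $\mathcal X$. Hence

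$$F(\mathbf x^*)\le\hat F(\mathbf x^*)\le\hat F(\hat{\mathbf x})\le\kappa F(\hat{\mathbf x})\le\kappa F(\mathbf x^*),\tag{2}$$

which contains all four inequalities. ∎

For $\epsilon\ge1$ the guarantee $\frac{1-\epsilon}{1+\epsilon}$ holds trivially.

### 3.2. Discretization Procedure

Fix a nest and drop the index $n$. If $L=U$, no piece is needed. If $\sigma=1$, one piece is exact. We therefore assume $L<U$ and $0\le\sigma<1$.

**Lemma 1.** *For every $\epsilon>0$ there is $\rho\in(1,\infty)$, depending only on $\sigma$ and $\epsilon$, such that $[c,u]$ is admissible if and only if $u/c\le\rho$. Moreover, $\rho\ge q$ for every $q\ge1$ with $q^{1-\sigma}\le1+\epsilon$ and $q^{-\sigma}\ge1-\epsilon$.*

*Proof.* Put $q=u/c$. At the point $t=\lambda c+(1-\lambda)u$, the chord of $t^p$ divided by $t^p$ equals

$$Q_p(\lambda,q)=\frac{\lambda+(1-\lambda)q^p}{(\lambda+(1-\lambda)q)^p}.\tag{3}$$

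So (1) is the following closed condition on $q$ alone:

$$Q_{\sigma-1}(\lambda,q)\le1+\epsilon\quad\text{and}\quad Q_\sigma(\lambda,q)\ge1-\epsilon\qquad\text{for all }\lambda\in[0,1].\tag{4}$$

Shrinking an interval preserves admissibility, because for a convex or concave function the new chord lies between the graph and the old chord. Large $q$ violates (4), because $Q_{\sigma-1}(\frac12,q)\ge\frac12\big(\frac{1+q}2\big)^{1-\sigma}\to\infty$. Hence the $q\ge1$ satisfying (4) form an interval $[1,\rho]$.

The numerator and denominator in (3) both lie between $1$ and $q^p$. Thus $Q_{\sigma-1}\le q^{1-\sigma}$ and $Q_\sigma\ge q^{-\sigma}$. This proves the last assertion, which in turn gives $\rho>1$. ∎

The procedure of LM starts from $c_1=L$ and takes $c_{k+1}$ to be the largest $u\le U$ for which $[c_k,u]$ is admissible. As in their theorems, we regard this maximum as computed exactly. By Lemma 1, $c_{k+1}=\min\{\rho c_k,U\}$. The breakpoints are therefore

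$$c_k=\min\{L\rho^{k-1},\,U\}.\tag{5}$$

### 3.3. Optimality and Bounds

**Theorem 3.** *For every $\epsilon>0$, the procedure terminates with an admissible partition into*

$$K=\left\lceil\frac{\ln(U/L)}{\ln\rho}\right\rceil\tag{6}$$

*pieces. No admissible partition of $[L,U]$ has fewer.*

*Proof.* By (5), the procedure stops at the least $K$ with $\rho^K\ge U/L$, which is (6). Any admissible partition $d_1<\dots<d_{K'+1}$ satisfies

$$\frac UL=\prod_{k=1}^{K'}\frac{d_{k+1}}{d_k}\le\rho^{K'},$$

so $K'\ge K$. ∎

LM state their lower bound through the roots $t^f,t^g>1$ of the respective equations

$$\frac{q^{\sigma-1}+1}{(q+1)^{\sigma-1}}=2^{2-\sigma}(1+\epsilon),\qquad\frac{q^\sigma+1}{(q+1)^\sigma}=2^{1-\sigma}(1-\epsilon).\tag{7}$$

If the second equation has no root, we set $t^g=\infty$ and $1/\ln t^g=0$.

**Theorem 4.** *For $0<\epsilon<1$, the numbers $t^f$ and $t^g$ are uniquely defined, and*

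$$\ln\frac UL\cdot\max\left\{\frac1{\ln t^f},\frac1{\ln t^g}\right\}\le K<\ln\frac UL\cdot\max\left\{\frac{1-\sigma}{\ln(1+\epsilon)},\frac{-\sigma}{\ln(1-\epsilon)}\right\}+1 .$$

*Proof.* Let $M$ be the maximum on the right. The number $q=e^{1/M}$ satisfies both inequalities in Lemma 1. Hence $1/\ln\rho\le M$, and (6) gives the upper bound.

Equations (7) read $Q_{\sigma-1}(\frac12,q)=1+\epsilon$ and $Q_\sigma(\frac12,q)=1-\epsilon$. In terms of $\theta=\frac{q-1}{q+1}$, which increases with $q$,

$$Q_p(\tfrac12,q)=\tfrac12\big[(1+\theta)^p+(1-\theta)^p\big].$$

This equals $1$ at $\theta=0$. For $0<\theta<1$, its derivative $\frac p2[(1+\theta)^{p-1}-(1-\theta)^{p-1}]$ is positive if $p<0$, negative if $0<p<1$, and zero if $p=0$. So each equation has at most one root, and the first has one because $Q_{\sigma-1}(\frac12,q)\to\infty$. Since $\rho$ satisfies (4) at $\lambda=\frac12$, we have $\rho\le\min\{t^f,t^g\}$. Now (6) gives the lower bound. ∎

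LM have the sum of the two nonnegative terms where our upper bound has their maximum, and they assume $\epsilon\le1-2^{\sigma-1}$. Theorem 4 therefore implies their statement. This completes the proof of the main result.

### 3.4. Sharper Bounds

Formula (3) also yields the following improvements, which are proved in Appendix A.

**Proposition 1.** *Let $\epsilon>0$.*

*(a) The first condition in (1) implies $\hat g\ge g/(1+\epsilon)$, and hence implies the second. Consequently, (2) holds with $\kappa=(1+\epsilon)^2$.*

*(b) We have*

$$K\le\left\lceil\frac12\ln\frac UL\cdot\sqrt{\frac{1-\sigma}{\ln(1+\epsilon)}}\right\rceil,\qquad\text{and}\qquad K\sim\ln\frac UL\cdot\sqrt{\frac{(1-\sigma)(2-\sigma)}{8\epsilon}}\quad\text{as }\epsilon\to0 .$$

For example, take $\sigma=0.2$, $U/L=15$ and $\epsilon=0.001$. LM's upper bound is about $2710$, the bound in (b) is $39$, and their Table 1 reports $K=37$. The asymptotic expression, rounded up, reproduces all fifteen entries of that table for $\epsilon=0.001$.

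## 4. Solving the Approximate Problem and Extensions

For completeness, we record how LM's further guarantees follow. The arguments in this section are standard.

**Mixed-integer linear reformulation.** Program (LFP) maximizes $\mathbf p^\top\boldsymbol\xi/(d_0+\mathbf d^\top\boldsymbol\xi)$, where $d_0>0$ and $\mathbf d\ge\mathbf 0$. Its constraints have the form $\mathbf B\boldsymbol\xi\le\mathbf h$ and $0\le\xi_j\le1$, with $\xi_j$ binary for $j$ in some set $I$. Following Charnes and Cooper (1962), set $w=1/(d_0+\mathbf d^\top\boldsymbol\xi)$ and $\boldsymbol\eta=w\boldsymbol\xi$. With $\beta_j=\xi_j$, this gives a feasible point of equal value for

$$
\begin{aligned}
\max\quad&\mathbf p^\top\boldsymbol\eta\\
\text{subject to}\quad&d_0w+\mathbf d^\top\boldsymbol\eta=1,\quad\mathbf B\boldsymbol\eta\le w\mathbf h,\quad0\le\eta_j\le w,\\
&d_0\eta_j\le\beta_j,\quad d_0(w-\eta_j)\le1-\beta_j,\quad\beta_j\in\{0,1\}\qquad(j\in I).
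\end{aligned}
$$

Conversely, these constraints force $w>0$, and $\eta_j=w\beta_j$ for $j\in I$. So $\boldsymbol\eta/w$ is feasible for (LFP) with the same value, and the two programs are equivalent.

**Inexact solutions.** Suppose bisection or a solver returns $\tilde{\mathbf x}\in\mathcal X$ with $\hat F(\tilde{\mathbf x})\ge(1-\delta)\hat F(\hat{\mathbf x})$, where $0\le\delta<1$. Then $F(\tilde{\mathbf x})\ge\hat F(\tilde{\mathbf x})/\kappa\ge(1-\delta)F(\mathbf x^*)/\kappa$.

**Prices and mixtures.** Joint assortment and pricing over finite price sets is an instance of (Assort): create one product for each product–price pair, and allow at most one price per product. For a mixture of CNL models, average the inequalities $F\le\hat F\le\kappa F$ over the customer classes. The chain (2) then applies unchanged.

## 5. Conclusion

The nonlinear terms in the CNL revenue are powers, so their relative interpolation errors do not change under rescaling. The adaptive discretization of Le and Mai is thus a geometric grid, described by one number per nest. Its existence, optimality and size all follow from that number.

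## References

Charnes, A., and W. W. Cooper (1962). Programming with linear fractional functionals. *Naval Research Logistics Quarterly* 9, 181–186.

Codsi, J., S. U. Ngueveu, and B. Gendron (2025). LinA: a faster approach to piecewise linear approximations using corridors and its application to mixed-integer optimization. *Mathematical Programming Computation* 17, 265–306.

Davis, J. M., G. Gallego, and H. Topaloglu (2014). Assortment optimization under variants of the nested logit model. *Operations Research* 62, 250–273.

Fan, K. (1966). Some matrix inequalities. *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg* 29, 185–196.

Glover, F. (1975). Improved linear integer programming formulations of nonlinear integer problems. *Management Science* 22, 455–460.

Karp, R. M. (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations*, Plenum, 85–103.

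Le, C., and T. Mai (2023). Constrained assortment optimization under the cross-nested logit model. arXiv:2304.08790.

Le, C., and T. Mai (2024). Constrained assortment optimization under the cross-nested logit model. *Production and Operations Management* 33, 2073–2090.

Magnanti, T. L., and D. Stratila (2012). Separable concave optimization approximately equals piecewise-linear optimization. arXiv:1201.3148.

Markowitz, H. M., and A. S. Manne (1957). On the solution of discrete programming problems. *Econometrica* 25, 84–110.

Moradi, H. R., S. Furuichi, and M. Sababheh (2021). Operator spectral geometric versus geometric mean. arXiv:2111.03256.

Ngueveu, S. U. (2019). Piecewise linear bounding of univariate nonlinear functions and resulting mixed integer linear programming-based solution methods. *European Journal of Operational Research* 275, 1058–1071.

Pham, H. G., and T. Mai (2026). Constrained assortment and price optimization under generalized nested logit models. arXiv:2601.04220.

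## Appendix A. Proof of Proposition 1

**(a)** We use the reflection $t\mapsto cu/t$, which also underlies the known symmetry $p\leftrightarrow1-p$ of the generalized Kantorovich constant. Let $t=\lambda c+(1-\lambda)u$ and $\mu=\lambda c/t$, so that $1-\mu=(1-\lambda)u/t$. The reflected point is $t'=cu/t=\mu u+(1-\mu)c\in[c,u]$. Since $g(t)=tf(t)$,

$$\hat g(t)/t=\mu f(c)+(1-\mu)f(u),\qquad\hat f(t')=\mu f(u)+(1-\mu)f(c).$$

The product of these two expressions is

$$f(c)f(u)+\mu(1-\mu)\big(f(c)-f(u)\big)^2\ \ge\ f(c)f(u)=f(t)f(t').$$

Hence $\hat g(t)/g(t)\ge f(t')/\hat f(t')\ge1/(1+\epsilon)>1-\epsilon$. The termwise comparison in Theorem 2 now gives $F\le\hat F\le(1+\epsilon)^2F$.

**(b)** Concavity of $s\mapsto s^{1-\sigma}$ gives $Q_{\sigma-1}\le Q_{-1}^{\,1-\sigma}$. The scalar Kantorovich inequality, followed by $\cosh x\le e^{x^2/2}$, gives

$$Q_{-1}(\lambda,q)=1+\lambda(1-\lambda)\frac{(q-1)^2}{q}\le\frac{(q+1)^2}{4q}=\cosh^2\Big(\frac{\ln q}2\Big)\le e^{(\ln q)^2/4}.$$

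By (a), the ratio $q$ is therefore admissible whenever $(1-\sigma)(\ln q)^2\le4\ln(1+\epsilon)$. So $\ln\rho\ge2\sqrt{\ln(1+\epsilon)/(1-\sigma)}$, and (6) gives the upper bound.

For the asymptotic formula, let $E(q)=\max_\lambda Q_{\sigma-1}(\lambda,q)-1$. This function is continuous, so (a) and the maximality of $\rho$ give $E(\rho)=\epsilon$. On $[1,q]$, the error of linear interpolation is

$$\hat f(t)-f(t)=\tfrac12f''(\xi)(t-1)(q-t)\qquad\text{for some }\xi\in[1,q].$$

As $q\to1$, the quotient $f''(\xi)/f(t)$ tends uniformly to $(1-\sigma)(2-\sigma)$. Thus $E(q)\sim(1-\sigma)(2-\sigma)(q-1)^2/8$. By the strict monotonicity in the proof of Theorem 4, $\rho\le t^f\to1$ as $\epsilon\to0$. Therefore

$$\ln\rho\sim\rho-1\sim\sqrt{\frac{8\epsilon}{(1-\sigma)(2-\sigma)}},$$

and (6) completes the proof. ∎

**Computing $\rho$.** One bisection on the condition $E(q)\le\epsilon$ determines the whole grid. To evaluate $E(q)$, write the chord on $[1,q]$ as $\hat f(t)=a-bt$, with $a,b>0$. The concave function $(a-bt)t^{1-\sigma}$ equals $1$ at both endpoints. Its maximum $1+E(q)$ is therefore attained at its stationary point $t=\frac{(1-\sigma)a}{(2-\sigma)b}$, as in LM's Proposition 1.

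## Appendix B. General Dissimilarity Parameters

For $\sigma>1$, call an interval admissible if $|Q_p(\lambda,q)-1|\le\epsilon$ for all $\lambda\in[0,1]$ and $p\in\{\sigma-1,\sigma\}$. This is again a closed condition on $q$. It is preserved by shrinking the interval, since every power is convex or concave.

The condition holds for $q$ near $1$, because $q^{-|p|}\le Q_p\le q^{|p|}$. It fails for large $q$, because for fixed $\lambda<1$ we have $Q_\sigma(\lambda,q)\to(1-\lambda)^{1-\sigma}$, and this limit exceeds $1+\epsilon$ when $\lambda$ is near $1$. The admissible ratios thus form an interval $[1,\rho]$ with $1<\rho<\infty$, and Theorem 3 holds with the same proof.

For $0<\epsilon<1$ and $\kappa=\frac{1+\epsilon}{1-\epsilon}$, the termwise comparison becomes $F/\kappa\le\hat F\le\kappa F$. Hence $F(\hat{\mathbf x})\ge\hat F(\hat{\mathbf x})/\kappa\ge\hat F(\mathbf x^*)/\kappa\ge F(\mathbf x^*)/\kappa^2$, which is LM's guarantee $\big(\frac{1-\epsilon}{1+\epsilon}\big)^2$ for this case.
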